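# SETH Lower Bounds for Optimal Support and Confidence in Anchored and Convex Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An association rule over two numeric attributes is described by a region in a grid of $n$ pixels. Sprague showed that an anchored triangular or anchored convex region of maximum gain can be found in $O(n)$ time, while optimizing support or confidence is NP-hard. His hard instances have exponentially many records, so they leave open whether time nearly linear in $n$ and the number $M$ of records is possible. We show that it is not, assuming the Strong Exponential Time Hypothesis (SETH). Under that hypothesis, for every $\varepsilon>0$, exact optimization is impossible in time $O(n+n^{1/2-\varepsilon}M)$ for either anchored class, and in time $O(n+n^{1-\varepsilon}M)$ for unanchored rectilinear convex regions. Both bounds hold even if the records that fail the consequent occupy at most $\sqrt n$ pixels. For such inputs we solve the anchored problems in $O(n+\sqrt n\,M\log n)$ time. On these inputs, therefore, the anchored bound is tight, and under SETH anchoring saves a factor of nearly $\sqrt n$.

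## 1 Introduction

A rule mined from a database is useful when it covers many records and is seldom wrong. This paper concerns the cost of meeting both demands exactly, when the antecedent of the rule is a region in the plane of two numeric attributes.

The values of the two attributes are bucketed, which places each of the $M$ records in one of $n=n_xn_y$ pixels. A record is *positive* if it satisfies the consequent of the rule, and *negative* otherwise. For a set $R$ of pixels, let $P(R)$ and $Q(R)$ be its numbers of positive and negative records. Its *support* is $P(R)$ and its *confidence* is $P(R)/(P(R)+Q(R))$. Given thresholds $\alpha$ and $\beta$, we call $R$ *ample* if its support is at least $\alpha$, and *confident* if its confidence is at least $\beta$.

The *decision problem* for a class of regions asks whether some member is both ample and confident. An algorithm that maximizes support among confident regions, or confidence among ample regions, also solves the decision problem.

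We consider three classes. A region is *convex* if it is connected through sides of pixels and meets each row and column in an interval. The other two classes consist of regions made of the lowest $h_x\ge0$ pixels of each column $x$. Such a region is *anchored convex* if $h_1,\dots,h_{n_x}$ is unimodal, that is, first nondecreasing and then nonincreasing. It is *anchored triangular* if the whole sequence is nonincreasing.

Fukuda et al. [8] introduced optimized two-dimensional rules. Yoda et al. [11] maximized *gain*, an additive objective, over convex regions in $O(n^{1.5})$ time. Sprague [10] defined the anchored classes and reduced the time to $O(n)$ for them. He also proved the decision problems NP-complete, by a reduction from PARTITION. That proof needs $M$ to be exponentially large. Indeed, adding a counter to the gain recurrences solves the decision problem in $O(nM)$ time for anchored regions, and in $O(n^{1.5}M)$ time for convex regions. For a database that is actually stored, the question is which polynomial is needed.

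The *Strong Exponential Time Hypothesis* (SETH) [9] states that for every $\delta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas with $\nu$ variables cannot be decided in $O(2^{(1-\delta)\nu})$ time. Abboud et al. [1] derived from it tight bounds for Subset Sum and for bicriteria paths in general graphs. Combined with Sprague's reduction, their Subset Sum bound gives only $M^{1-o(1)}$, which is no more than the time to read the database. Superlinear bounds for related problems on rectangles [4, 7] were based on the APSP, weighted clique and min-plus convolution hypotheses, which have since been refuted [3]. We know of no earlier superlinear bound under SETH for the problems considered here.

There are three results. Let $z$ be the number of pixels that contain a negative record, and fix $\gamma\ge1$ and $\varepsilon>0$.

- (1) For both anchored classes, support and confidence can be optimized in $O(n+(z+1)M\log n)$ time.
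- (2) Under SETH, neither anchored decision problem can be solved in $O(n^{\gamma+1/2-\varepsilon})$ time on inputs with $M\le n^\gamma$ and $z\le\sqrt n$. By (1), this exponent is tight for those inputs.
- (3) Under SETH, the decision problem for convex regions cannot be solved in $O(n^{\gamma+1-\varepsilon})$ time on inputs with $M\le n^\gamma$ and $z\le\sqrt n$.

In particular, SETH excludes time $O((n+M)^{3/2-\varepsilon})$ for anchored regions and $O((n+M)^{2-\varepsilon})$ for convex regions. A gap of about $\sqrt n$ from the upper bounds remains for convex regions, and for anchored regions when $z$ is unrestricted.

The reduction borrows two ideas. Storing groups of variables in the digits of a sum, with convexity keeping their copies equal, comes from [1] and goes back to Behrend [6]. Using quadratic weights to embed an arbitrary table in a planar grid is due to Abboud and Dahlgaard [2]. A count of records, however, can store only about $\log_2M$ variables. We store additional variables in deformations of the boundary that change neither count. These deformations are the equality cases of an isoperimetric inequality. The construction has one such deformation for an anchored boundary, and two for a closed boundary.

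Section 2 proves (1). Section 3 gives an encoding of formulas, from which Sections 4 and 5 derive (2) and (3).

## 2 Maximizing Support or Confidence in an Anchored Region

It suffices to compute, for each $s\le M$, the largest support of a region with exactly $s$ negative records.

Let $P_x(h)$ and $Q_x(h)$ count the positive and negative records in the lowest $h$ pixels of column $x$, and let $W(x,h)=\sum_{x'\le x}P_{x'}(h)$. These tables take $O(n)$ time to compute.

Consider heights $h_1,\dots,h_x$ that cover exactly $s$ negative records. Let $U_x(h,s)$ be their largest support subject to $(h_1,\dots,h_x,h)$ being nondecreasing. Define $V_x(h,s)$ likewise, with "unimodal" in place of "nondecreasing". An empty maximum is $-\infty$, and $U_0(h,0)=V_0(h,0)=0$. Distinguishing the possible values $h'$ of $h_x$ gives

$$U_x(h,s)=\max_{h'\le h}\big(U_{x-1}(h',s-Q_x(h'))+P_x(h')\big),$$

$$V_x(h,s)=\max\Big(U_x(n_y,s),\ \max_{h'\ge h}\big(V_{x-1}(h',s-Q_x(h'))+P_x(h')\big)\Big).$$

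If column $x$ has no negative record, the term $U_x(n_y,s)$ is redundant, because $h'=n_y$ does at least as well. The values needed for anchored convex regions are $V_{n_x}(0,s)$. Those for anchored triangular regions are $U_{n_x}(n_y,s)$, computed on the mirror image of the grid.

**Proposition 2.1** *For either anchored class, the optimal support and the optimal confidence can be computed in $O(n+(z+1)M\log n)$ time.*

*Proof.* We sweep $x$ from left to right. For each $s$, the lists $U_x(\cdot,s)$ and $V_x(\cdot,s)$ are divided into intervals called *pieces*. The pieces of a list are kept in a balanced tree that supports search, split and join in $O(\log n)$ time.

A piece of $U$ stores $c$ and $x_0\le x$, and its value at $h$ is $c+W(x,h)-W(x_0,h)$. A piece of $V$ with upper endpoint $h_0$ stores $c$, and has the constant value $c+W(x,h_0)$. We allow $c=-\infty$. When a piece of $V$ is split, the number $c$ of its lower part is adjusted to preserve the value.

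Suppose that $j$ pixels of the next column contain negative records. We perform the following steps, omitting Steps 1, 3 and 5 if $j=0$.

1. Cut every list into the $j+1$ segments on which the new column's count $Q_x(h)$ is constant. Move each segment from list $s$ to list $s+Q_x(h)$, discarding overflow and filling vacancies with $-\infty$.
2. Advance $x$. This implicitly adds $P_x(h)$ to the entries of $U$. In $V$ it adds $P_x(h)$ and takes suffix maxima within each piece.
3. In each list of $U$, visit the cuts from the bottom up. The segment above a cut is nondecreasing. Search for its initial run of entries smaller than the entry just below the cut, and raise that run to this value, as one piece with $x_0=x$.
4. While some piece of $V$ has value at most that of its upper neighbor, merge it into that neighbor.
5. In each list of $V$, raise the entries smaller than $U_x(n_y,s)$ to that value. They form a final interval, which becomes one piece.

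These steps evaluate the two recurrences. Steps 1, 3 and 5 use $O(jM)$ tree operations.

Step 4 is done without scanning the lists, by scheduling events as in a kinetic data structure [5]. For two adjacent pieces, the upper value minus the lower value is nondecreasing in $x$. Whenever an adjacent pair is created or altered, we find by binary search the first remaining column at which this pair must merge, and file the pair under that column. Step 4 examines only the pairs filed under the current column, and ignores obsolete ones.

In all, $O((z+1)M)$ pieces are created. Each merge destroys a piece, and each operation files $O(1)$ pairs. The time bound follows. $\square$

## 3 Encoding a Formula in a Chain System

A *chain system* has finite sets of integers $C_1,\dots,C_J$, called *chains*, and an index $m$ with $2\le m\le J$. A *choice* is a tuple $a\in C_1\times\dots\times C_J$. Its *excess* is $e(a)=\sum_ja_j$, and its *score* has the form

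$$\Phi(a)=\sum_{j\le J}\varphi_j(a_j)+\sum_{j<m}\psi_j(a_j,a_{j+1}).$$

All terms are integers, and each $\psi_j$ is *supermodular*. This means that the mixed difference

$$\psi_j(\bar c,\bar c')-\psi_j(\bar c,c')-\psi_j(c,\bar c')+\psi_j(c,c')$$

is nonnegative whenever $c<\bar c$ are consecutive in $C_j$ and $c'<\bar c'$ are consecutive in $C_{j+1}$.

The system also has a *closing term*, given by an integer $\omega\ge0$:

$$\Omega(a)=\omega\cdot|\{c\in C_1:c>a_1\}|\cdot|\{c\in C_m:c>a_m\}|.$$

We write $\Psi=\Phi+\Omega$. A function of choices is *$\Lambda$-Lipschitz* if changing one $a_j$ by an amount $\delta$ changes the function by at most $\Lambda|\delta|$.

The encoding rests on an instance of Minkowski's mixed area inequality for polygons, which we prove directly. Let $T\ge1$, and index vectors by $t=-T,\dots,T$. Put $\zeta_t=t^2+T^2+T$ and $\eta=\sum_t\zeta_t$, so that $\eta\ge6T$. Define

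$$D(y,y')=\eta\Big(T\sum_{t=-T}^{T-1}(y_{t+1}-y_t)(y'_{t+1}-y'_t)-y_Ty'_T-y_{-T}y'_{-T}\Big)+2T\sum_ty_t\sum_ty'_t,$$

and let $D(y)=D(y,y)$.

**Proposition 3.1** *For every real vector $y$ we have $D(y)\ge0$. Equality holds exactly when $y$ is a linear combination of $(t)_t$ and $\zeta$.*

*Proof.* Summation by parts gives

$$\sum_{t=-T}^{T-1}(y_{t+1}-y_t)(\zeta_{t+1}-\zeta_t)=(2T-1)(y_T+y_{-T})-2\sum_{|t|<T}y_t.$$

Since $\zeta_{\pm T}=2T^2+T$, the parenthesis in $D(y,\zeta)$ equals $-2T\sum_ty_t$. Hence $D(y,\zeta)=0$ for all $y$. We may therefore subtract a multiple of $\zeta$ from $y$ and assume $y_{-T}=-y_T$.

The Cauchy–Schwarz inequality now gives $T\sum(y_{t+1}-y_t)^2\ge2y_T^2$, with equality exactly when $y_t$ is proportional to $t$. The remaining term $2T(\sum y_t)^2$ is nonnegative, and it vanishes in that case. $\square$

From here on, $O^*$ hides factors polynomial in the number $\nu$ of variables. The polynomial may depend on the constants $k$, $A$ and $G$.

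**Proposition 3.2** *Fix $d\in\{2,3\}$, $k\ge3$ and integers $G\ge A\ge1$. Let a $k$-CNF formula with $\nu=(dA+G)\mu$ variables be given, and put $r=2^\mu$. There are a chain system and an integer $\Lambda\ge1$ with the following properties.*

- *(a) $\Phi$ and $\Omega$ are $\Lambda$-Lipschitz, and $\Psi(a)\le\Lambda|e(a)|$ for every choice $a$.*
- *(b) The formula is satisfiable if and only if some choice has $e(a)=\Psi(a)=0$.*
- *(c) There are $O^*(1)$ chains, each with $O^*(r^{A+4k})$ elements. The quantities $|\Phi(a)|$, $\Omega(a)$ and $\Lambda|a_j|$ are all $O^*(r^{A+G+6k})$.*
- *(d) If $d=2$ then $\Omega=0$. If $d=3$ then $|C_1|=|C_m|$.*

*The system can be written down in $O^*(1)$ time per table entry.*

*Proof.* After removing duplicates there are $O^*(1)$ clauses. Index them by $-T<t<T$, repeating one if necessary.

Divide the variables into groups of $\mu$, and identify an assignment to a group with an integer in $[0,r)$. There are $G$ *digit groups*, named $g=0,\dots,G-1$. The other $dA$ groups are *coefficient groups*, named $(u,j)$ with $1\le u\le A$ and $3-d\le j\le2$.

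By Bertrand's postulate there are odd primes $r<\pi_1<\dots<\pi_A\le2^Ar$. The value of group $(u,j)$ will be the coefficient of degree $j$ in a quadratic polynomial, taken modulo $\pi_u$. Set

$$L=\prod_u\pi_u,\qquad X=4T^2L,\qquad\rho=\pi_A^{3k},\qquad\Theta=\eta T\rho,$$

$$B=4Tr+1,\qquad E=B^G,\qquad F=(4T\rho+1)E.$$

Let $Y=0$ if $d=2$, and $Y=X$ if $d=3$. Note that $L=O(r^A)$, $\rho=O(r^{3k})$ and $r^A\le E=O^*(r^G)$.

*The chains.* The first $2T+1$ chains correspond, in order, to $t=-T,\dots,T$. An element of the chain for $t$ is an integer

$$Fp_t+Ei_t+\sum_gB^gw_{t,g},$$

whose integer components range as follows.

- The *position* $p_t$ satisfies $|p_t|\le X$.
- The number $i_t\in[0,\rho_t)$ names a list of polynomials $f_{t,u}$ of degree at most 2 over $\mathbb Z/\pi_u$. There is one polynomial for each $u$ such that clause $t$ meets some group $(u,j)$. Thus $\rho_t\le\rho$.
- There is a component $w_{t,g}\in[0,r)$ for each digit group $g$ that meets clause $t$.

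For $t=\pm T$ there is no clause, so $i_t=0$ and there is no $w_{t,g}$.

For $|t|<T$, an element proposes values for the variables of clause $t$. Digit group $g$ receives $w_{t,g}$. Group $(u,j)$ receives the coefficient of degree $j$ in $f_{t,u}$, represented in $[0,\pi_u)$ and then reduced modulo $r$.

The next chain has number $m=2T+2$. It consists of the integers $(2T+1)Fq$ with $|q|\le Y$. Put

$$y_t=p_t+q,\qquad\sigma=\sum_ty_t,\qquad\iota=\sum_ti_t,\qquad\sigma_g=\sum_tw_{t,g}.$$

Then $|\sigma|\le(4T+2)X$, $0\le\iota\le2T\rho$ and $0\le\sigma_g\le2Tr$.

The last $G+1$ chains hold *guesses* $\hat\sigma,\hat\iota,\hat\sigma_g$ for these sums, in the same ranges. One consists of the integers $-F\hat\sigma-E\hat\iota$. For each $g$, another consists of the integers $-B^g\hat\sigma_g$. Consequently

$$e(a)=F(\sigma-\hat\sigma)+E(\iota-\hat\iota)+\sum_gB^g(\sigma_g-\hat\sigma_g).\tag{3.1}$$

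In (3.1), the terms below any given place value total at most half of that place value in magnitude. So $|e(a)|$ is at least half the magnitude of the leading nonzero term. In particular, $e(a)=0$ exactly when all guesses are correct.

*The score.* For $|t|<T$ we define four penalties, each equal to 0 or 1. The penalty $v_t$ is 1 if the proposed values falsify clause $t$. For $t'\in\{t-1,t,t+1\}$, the penalty $v_{t,t'}$ is 1 if $f_{t,u}(t')\not\equiv p_{t'}\pmod{\pi_u}$ for some $u$. Let $v$ be the sum of all penalties, let $i=(i_t)_t$, and put

$$\Psi_0=-\Theta D(y)-D(i,y)-\sum_g\sum_{t<t'}(w_{t,g}-w_{t',g})^2-v.$$

The inner sum is over the clauses that meet group $g$. If there are $n_g$ such clauses, it equals $n_g\sum_tw_{t,g}^2-\sigma_g^2$. Thus the global sums enter $\Psi_0$ through

$$\Gamma=-2T\Theta\sigma^2-2T\iota\sigma+\sum_g\sigma_g^2.$$

Let $\hat\Gamma$ be the same expression in the guesses, and define

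$$\Psi=\Psi_0-\Gamma+\hat\Gamma,\qquad\omega=2\Theta\eta,\qquad\Omega=\omega(X-p_{-T})(Y-q),\qquad\Phi=\Psi-\Omega.$$

This $\Omega$ is a closing term, and (d) holds.

*Supermodularity.* On expansion, the only terms of $\Psi$ that involve more than one chain are $\omega p_{-T}q$, $\omega p_Tq$, and

$$\eta T\,(2\Theta p_tp_{t+1}+i_tp_{t+1}+i_{t+1}p_t)-v_{t,t+1}-v_{t+1,t}\tag{3.2}$$

for $-T\le t<T$, where undefined penalties are zero. Subtracting $\Omega$ cancels the first of these. The second is supermodular.

For (3.2), consider a step between consecutive elements of a chain. Either $\Delta p=0$ and $\Delta i\in\{0,1\}$, or $\Delta p=1$ and $\Delta i\ge1-\rho$. The penalty $v_{t,t+1}$ depends only on $i_t$ and $p_{t+1}$. Its mixed difference is at most 2, and is zero unless both of these change. The corresponding statement holds for $v_{t+1,t}$. The mixed difference of (3.2) is therefore

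- zero, if neither position changes;
- at least $(\eta T-2)\Delta i_t\ge0$, if only $p_{t+1}$ changes, and symmetrically if only $p_t$ changes;
- at least $2\eta T(\Theta-\rho+1)-4\ge0$, if both change.

So $\Phi$ has the required form.

*Proof of (b).* Since $\eta\ge6T$, we have $D(i)\le2\eta T^2\rho^2+8T^3\rho^2<\Theta^2$. By Proposition 3.1, $D$ obeys the Cauchy–Schwarz inequality. Hence $D(i,y)=0$ if $D(y)=0$. Otherwise $D(y)$ is a positive integer, and

$$|D(i,y)|<\Theta\sqrt{D(y)}\le\Theta D(y).$$

It follows that $\Psi_0\le0$. Equality holds exactly when $D(y)=0$, the copies of each digit group agree, and $v=0$.

Suppose $e(a)=\Psi(a)=0$. The guesses are correct, so $\Psi_0=0$. By Proposition 3.1, $p_t$ is a polynomial in $t$ of degree at most 2. It is integral at $-1,0,1$, so its coefficients lie in $\frac12\mathbb Z$, and it has a reduction $f_u$ modulo each $\pi_u$. Since $v=0$, each $f_{t,u}$ agrees with $f_u$ at three distinct residues, and so equals $f_u$. All the proposals are thus parts of a single assignment, and this assignment satisfies every clause.

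Conversely, take a satisfying assignment. For $3-d\le j\le2$, the Chinese remainder theorem gives $\xi_j\in[0,L)$ that is congruent, modulo each $\pi_u$, to the value of group $(u,j)$. If $d=2$, put $\xi_0=(T^2+T)\xi_2$. Set

$$p_t=\xi_0+\xi_1t+\xi_2t^2,\qquad q=(T^2+T)\xi_2-\xi_0.$$

Then $|p_t|\le X$, $|q|\le Y$ and $y_t=\xi_1t+\xi_2\zeta_t$, so $D(y)=0$. Let the $f_{t,u}$ be the reductions of the polynomial $p_t$, read the $w_{t,g}$ from the assignment, and make all guesses correct. This gives $e(a)=\Psi(a)=0$.

*Proof of (a).* Consider a step in one chain. If it alters only components $w_{t,g}$ or $\hat\sigma_g$, it changes $\Phi$ by $O^*(r^2)$, leaves $\Omega$ unchanged, and increases the element by at least 1.

Any other step increases the element by at least $E/2$. It alters $p_t$, $q$ or $\hat\sigma$ by at most 1, and $i_t$ or $\hat\iota$ by $O^*(\rho)$. So it changes $\Phi$ and $\Omega$ by $O^*(\rho L)$. Since $L=O(E)$, both functions are $O^*(r^{3k})$-Lipschitz.

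Next, $\Psi\le\hat\Gamma-\Gamma$, and this difference vanishes when all guesses are correct. Otherwise (3.1) leaves three cases.

- If $\hat\sigma\ne\sigma$, the difference is $O^*(\rho L)\,|\sigma-\hat\sigma|$, while $|e(a)|\ge E|\sigma-\hat\sigma|/2$.
- If $\hat\sigma=\sigma$ and $\hat\iota\ne\iota$, the difference is $O^*(\rho L)$, while $|e(a)|\ge E/2$.
- If only guesses $\hat\sigma_g$ are wrong, the difference is $O^*(r^2)$, while $|e(a)|\ge1$.

Thus (a) holds with some $\Lambda=O^*(r^{3k})$.

*Proof of (c).* Each chain has $O^*(L\rho r^k)$ elements, of magnitude $O^*(FL)=O^*(r^{A+G+3k})$. Both $|\Phi|$ and $\Omega$ are $O^*(\rho L^2)$. Since $G\ge A$, the stated bounds follow. Finally, every table entry is given by an explicit formula in numbers of $O(\nu)$ bits. $\square$

## 4 SETH-hardness for Anchored Regions

We now turn a chain system into a database. Negative records will measure the excess, and positive records will measure the score plus a multiple of the excess.

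**Proposition 4.1** *Assume SETH, and fix $\gamma\ge1$ and $\varepsilon>0$. For neither anchored class can the decision problem be solved in $O(N^{2\gamma+1-\varepsilon})$ time on $N\times N$ grids with $M\le N^{2\gamma}$, $z\le N$ and $\beta=1/2$.*

*Proof.* Apply Proposition 3.2 with $d=2$, so that $\Psi=\Phi$. The constants $A$ and $G$ are chosen at the end.

Write the elements of $C_j$ as $c_j(0)<c_j(1)<\cdots$, and describe a choice by its indices $\ell_j$, where $a_j=c_j(\ell_j)$. Let $a^0$ be the choice with all indices zero, and put $\Phi^+=\Phi+2\Lambda e$. Telescoping gives

$$\Phi^+(a)-\Phi^+(a^0)=\sum_j\sum_{\ell=1}^{\ell_j}f_j(\ell)+\sum_{j<m}\sum_{\ell=1}^{\ell_j}\sum_{\ell'=1}^{\ell_{j+1}}g_j(\ell,\ell').\tag{4.1}$$

Here $g_j(\ell,\ell')\ge0$ is a mixed difference of $\psi_j$. The number $f_j(\ell)$ is the increase in $\Phi^+$ when index $j$ goes from $\ell-1$ to $\ell$ with all other indices zero. Since $\Phi$ is $\Lambda$-Lipschitz,

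$$f_j(\ell)\ge\Lambda\,(c_j(\ell)-c_j(\ell-1))>0.\tag{4.2}$$

*The grid.* Let $b=2\max_j|C_j|+2$ and $N=r^{A+4k+1}$. For large $\nu$ we have $N\ge(J+3)b$. For $0\le\ell\le|C_j|$ define the pixel

$$[j,\ell]=\big(jb+2\ell,\ (J+1-j)b+2\ell\big).$$

Each chain thus runs northeast in a block of its own, and the blocks follow one another toward the southeast. For $1\le\ell<|C_j|$ we place records as follows.

- Pixel $[j,\ell]$ receives $f_j(\ell)$ positive records and $4\Lambda(c_j(\ell)-c_j(\ell-1))$ negative records.
- If $j<m$ and $1\le\ell'<|C_{j+1}|$, the *pair pixel* in the row of $[j,\ell]$ and the column of $[j+1,\ell']$ receives $g_j(\ell,\ell')$ positive records.

Let $M_0$ be the number of records placed so far, and put

$$H=1+M_0+|\Phi^+(a^0)|+4\Lambda|e(a^0)|,\qquad\alpha=(J+2)H-\Phi^+(a^0).$$

The pixels $(1,N)$, $(N,1)$ and $[j,0]$ for $1\le j\le J$ are called *heavy*. Each receives $H$ positive records. Pixel $(1,N)$ also receives $\alpha+4\Lambda e(a^0)\ge0$ negative records.

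By the choice of $H$, an ample region contains every heavy pixel. An anchored convex region that contains $(1,N)$ is anchored triangular, so the two decision problems agree on this instance.

*Correctness.* Let $R$ be an ample and confident anchored triangular region. It contains an initial run of the pixels $[j,1],\dots,[j,|C_j|-1]$. The lengths $\ell_j$ of these runs define a choice $a$. A pair pixel can belong to $R$ only if both pixels defining it do. Hence (4.1) gives

$$P(R)\le\alpha+\Phi(a)+2\Lambda e(a),\qquad Q(R)=\alpha+4\Lambda e(a).\tag{4.3}$$

From $P(R)\ge\alpha$ and $P(R)\ge Q(R)$ we get $\Phi(a)\ge2\Lambda|e(a)|$. Property (a) then forces $e(a)=\Phi(a)=0$, so the formula is satisfiable.

Conversely, let $e(a)=\Phi(a)=0$. Delete from the grid every pixel weakly northeast of some $[j,\ell_j+1]$. What remains is an anchored triangular region. It contains the heavy pixels and precisely the records counted in (4.1), so equality holds in (4.3). Thus $P=Q=\alpha$, and the region is ample and confident.

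*Parameters.* We may assume $\varepsilon\le1$. We keep $d$ as a symbol, so that the calculation can be reused. Put $G=\lfloor(2\gamma-1)A\rfloor\ge A$, and add $O(1)$ unused variables to make $\nu$ divisible by $dA+G$.

By (c), $M=O^*(r^{2\gamma A+6k})$, which is at most $N^{2\gamma}$ for large $\nu$. Each column has at most one pixel with negative records, so $z\le N$. The instance can be built in $O^*(N^{2\gamma})$ time, even as a list of records.

Let $\kappa=2\gamma+d-1$, so that $dA+G\ge\kappa A-1$. An algorithm with running time $O(N^{\kappa-\varepsilon})$ would decide satisfiability in $O^*(2^{\theta\nu})$ time, where

$$\theta=\frac{(A+4k+1)(\kappa-\varepsilon)}{\kappa A-1}.$$

For each $k$, a large enough $A$ makes $\theta\le1-\varepsilon/(2\kappa)$. This bound does not depend on $k$, which contradicts SETH. $\square$

## 5 SETH-hardness for Convex Regions

A convex region has a lower boundary as well as an upper one. We use the lower boundary to realize the closing term, which permits $d=3$.

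**Proposition 5.1** *Assume SETH, and fix $\gamma\ge1$ and $\varepsilon>0$. The decision problem for convex regions cannot be solved in $O(N^{2\gamma+2-\varepsilon})$ time on $N\times N$ grids with $M\le N^{2\gamma}$, $z\le N$ and $\beta=1/2$.*

*Proof.* Apply Proposition 3.2 with $d=3$. Let $\lambda=|C_1|-1=|C_m|-1$ and $K=\omega\lambda$. Then $\Omega(a)=\omega(\lambda-\ell_1)(\lambda-\ell_m)$.

Use the layout of Section 4 with two additional blocks, called *gates*. Gate "in" immediately precedes block 1, and gate "out" immediately follows block $m$. The other blocks are shifted to make room. The gate pixels $[\mathrm{in},\ell]$ and $[\mathrm{out},\ell]$, for $0\le\ell\le\lambda+1$, are spaced like those of a chain.

Place the records of the chains and pair pixels as before, and make the following changes.

- For $1\le\ell\le\lambda$, put $5K$ negative records in each of $[\mathrm{in},\ell]$ and $[\mathrm{out},\ell]$.
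- For $1\le\ell\le\lambda$, move $K$ positive records from $[1,\ell]$ north to the row of $[\mathrm{in},\ell]$. Also move $K$ positive records from $[m,\ell]$ east to the column of $[\mathrm{out},\ell]$.
- For $1\le\ell,\ell'\le\lambda$, put $\omega$ positive records in the *closing pixel* that lies in the column of $[\mathrm{in},\ell]$ and the row of $[\mathrm{out},\ell']$.

There are enough records to move. Indeed, $\Omega$ is $\Lambda$-Lipschitz, so consecutive elements of $C_1$, and of $C_m$, differ by at least $K/\Lambda$, and (4.2) applies.

Finally, define $M_0$, $H$, $\alpha$ and the contents of the heavy pixels as before. The gates have no heavy pixel.

*From a region to an assignment.* Let $R$ be convex, ample and confident. It contains all heavy pixels, including $(1,N)$ and $(N,1)$. The column tops of a convex region first rise and then fall, while its column bottoms first fall and then rise. Here both must therefore be nonincreasing. So $R=R^+\setminus R^-$ for anchored triangular regions $R^-\subseteq R^+$, where $R^-$ may be empty.

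Let $a$, with indices $\ell_j$, be the choice defined by $R^+$. No pixel $[j,\ell]$ of a chain lies in $R^-$, because $[j,0]\in R$.

Let $s^\pm$ count the pixels $[\mathrm{in},1],\dots,[\mathrm{in},\lambda]$ that lie in $R^\pm$, and define $t^\pm$ likewise for the other gate. Then $R$ contains

$$\Delta=(s^+-s^-)+(t^+-t^-)\ge0$$

occupied gate pixels.

Write $(x)_+=\max(x,0)$. Compared with (4.3), moving the records costs $R$ at least $K(\ell_1-s^+)_++K(\ell_m-t^+)_+$ positive records.

A closing pixel lies south of $[\mathrm{in},\ell]$ and west of $[\mathrm{out},\ell']$, so it belongs to $R$ only if $\ell>s^-$ and $\ell'>t^-$. The closing pixels thus contribute at most

$$\omega(\lambda-s^-)(\lambda-t^-)\le\Omega(a)+K(\ell_1-s^-)_++K(\ell_m-t^-)_+.$$

Now $(\ell_1-s^-)_+\le(\ell_1-s^+)_++s^+-s^-$, and similarly at the other gate. Adding up,

$$P(R)\le\alpha+\Psi(a)+2\Lambda e(a)+K\Delta,\qquad Q(R)=\alpha+4\Lambda e(a)+5K\Delta.$$

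Since $R$ is ample and confident,

$$\Psi(a)+2\Lambda e(a)+K\Delta\ge0,\qquad\Psi(a)-2\Lambda e(a)-4K\Delta\ge0.$$

Recall that $\Psi(a)\le\Lambda|e(a)|$. The second inequality excludes $e(a)>0$. Adding four times the first to the second gives $5\Psi(a)+6\Lambda e(a)\ge0$, which excludes $e(a)<0$. So $e(a)=0$, and the second inequality then gives $\Psi(a)=0$. The formula is satisfiable.

*From an assignment to a region.* Let $e(a)=\Psi(a)=0$. Form $R^+$ by deleting from the grid every pixel weakly northeast of $[\mathrm{in},\ell_1+1]$, of $[\mathrm{out},\ell_m+1]$, or of some $[j,\ell_j+1]$. Let $R^-$ consist of the pixels weakly southwest of $[\mathrm{in},\ell_1]$ or of $[\mathrm{out},\ell_m]$. Put $R=R^+\setminus R^-$.

Every row and column meets $R$ in an interval. Consecutive gate pixels differ by $(2,2)$, so $R^+$ contains the translate $R^-+(1,1)$. It also contains the bottom row. Hence, if $R^-$ has height $h$ in column $x<N$, then $R$ contains both $(x,h+1)$ and $(x+1,h+1)$. So $R$ is connected, and therefore convex.

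The region $R$ contains the heavy pixels and the records counted in (4.1), including those that were moved. It contains no occupied gate pixel, and its closing pixels hold exactly $\Omega(a)$ records. Thus $P(R)=\alpha+\Psi(a)=\alpha=Q(R)$, and $R$ is ample and confident.

The gates and closing pixels add $O(\omega\lambda^2)=O(\Omega(a^0))$ records, so the bound on $M$ is unchanged. Each column still has at most one pixel with negative records. The parameter calculation of Proposition 4.1, now with $d=3$, completes the proof. $\square$

## References

- [1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. In *Proc. ACM-SIAM Symp. on Discrete Algorithms*, 2019. arXiv:1704.04546.
- [2] A. Abboud and S. Dahlgaard. Popular conjectures as a barrier for dynamic planar graph algorithms. In *Proc. IEEE Symp. on Foundations of Computer Science*, 2016.
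- [3] J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- [4] A. Backurs, N. Dikkala, and C. Tzamos. Tight hardness results for maximum weight rectangles. In *Proc. ICALP*, 2016. arXiv:1602.05837.
- [5] J. Basch, L. Guibas, and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 31:1–28, 1999.
- [6] F. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA*, 32:331–332, 1946.
- [7] T. Chan and S. Har-Peled. Smallest $k$-enclosing rectangle revisited. In *Proc. Symp. on Computational Geometry*, 2019. arXiv:1903.06785.
- [8] T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama. Data mining using two-dimensional optimized association rules: scheme, algorithms, and visualization. In *Proc. ACM SIGMOD Conf. on Management of Data*, pages 13–23, 1996.
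- [9] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *J. Comput. Syst. Sci.*, 62:367–375, 2001.
- [10] A. P. Sprague. Extracting optimal association rules over numeric attributes. University of Alabama at Birmingham, October 1999.
- [11] K. Yoda, T. Fukuda, Y. Morimoto, S. Morishita, and T. Tokuyama. Computing optimized rectilinear regions for association rules. In *Proc. 3rd Intl. Conf. on Knowledge Discovery and Data Mining*, pages 96–103, 1997.
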